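\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\ga}{\alpha}
\newcommand{\gb}{\beta}
\newcommand{\gc}{\gamma}
\newcommand{\gd}{\delta}
\newcommand{\gre}{\epsilon}
\newcommand{\cl}{\mathcal{L}}
\newcommand{\cf}{\mathcal{F}}
\newcommand{\Cn}{\mathrm{Cn}}
\newcommand{\ev}{\mathrel{|}\joinrel\sim}
\newcommand{\notev}{\mathrel{|}\joinrel\not\sim}
\newcommand{\sev}{\mathrel{|}\joinrel\sim_{\leq}}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{exmp}[thm]{Example}

\title{Preference and Entrenchment via Cancellation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of Georgatos's theorem that every preferential inference relation over classical propositional logic is the maxiconsistent inference of a weakly disjunctive partial entrenchment. Maxiconsistent inference is restated as a cancellation law, and conditionalization supplies the cancellation.
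\end{abstract}

\section{Introduction}

A preference can be placed on situations or on sentences. In the first case we draw from a premise whatever holds in the best situations that satisfy it. In the second we keep as many favoured sentences as the premise allows, and reason classically from them.

The first approach is that of Shoham (\cite{Sho88}). Kraus, Lehmann and Magidor (\cite{KLM90}) axiomatized it, for smooth models, by the system $\mathbf P$ of Table~\ref{table:P}, and relations obeying these rules are called \emph{preferential}. The second was developed for total orderings of sentences by G\"ardenfors and Makinson (\cite{GM94}). Georgatos (\cite{Geo99}) proved that the two approaches meet when the ordering of sentences may be partial. His main result, Theorem~13 of that paper, starts from a preferential relation $\ev$ and sets
\[
\ga\leq\gb \quad\text{iff}\quad \neg\ga\lor\neg\gb\ev\neg\ga .
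\]
It states that $\leq$ is a weakly disjunctive partial entrenchment, and that sceptical inference from its maximal filters gives back $\ev$.

\begin{table}[t]
\caption{The rules of $\mathbf P$}
\label{table:P}
\begin{center}
\fbox{\small
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{ll}
if $\ga\vdash\gb$ then $\ga\ev\gb$ & (Supraclassicality)\\
if $\ga\vdash\gb$, $\gb\vdash\ga$ and $\ga\ev\gc$ then $\gb\ev\gc$ & (Left Logical Equivalence)\\
if $\ga\ev\gb$ and $\gb\vdash\gc$ then $\ga\ev\gc$ & (Right Weakening)\\
if $\ga\ev\gb$ and $\ga\ev\gc$ then $\ga\ev\gb\land\gc$ & (And)\\
if $\ga\ev\gb$ and $\ga\land\gb\ev\gc$ then $\ga\ev\gc$ & (Cut)\\
if $\ga\ev\gb$ and $\ga\ev\gc$ then $\ga\land\gb\ev\gc$ & (Cautious Monotonicity)\\
if $\ga\ev\gc$ and $\gb\ev\gc$ then $\ga\lor\gb\ev\gc$ & (Or)
\end{tabular}}
\end{center}
\end{table}

Our aim is a simpler proof of this theorem. The original one depends on the structure of the individual maximal filters. Weak Disjunction is used to show that a filter maximal among those omitting $\neg\ga$ contains $\ga\to\gb$ or $\ga\to\neg\gb$, for every $\gb$. This yields a translation from orderings back to inference relations, which is then shown to invert the one above (\cite[Proposition~9, Corollary~10, Lemma~12]{Geo99}).

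We need neither the dichotomy nor the pair of inverse translations. Only the intersection of the maximal filters matters, and for \emph{every} partial entrenchment it has an elementary description: $\ga\to\gb$ belongs to it just when it can be cancelled from all inequalities
\[
\gre\land(\ga\to\gb)\leq\neg\ga .
\]
For the ordering above, this inequality and $\gre\leq\neg\ga$ are conditionals with the same antecedent, $\ga\lor\neg\gre$. If $\ga\ev\gb$, then $\ga\to\gb$ is already a consequence of that antecedent, so cancelling it is a step of classical logic. Weak Disjunction remains part of the conclusion, but the rest of the proof does not depend on it.

Section~\ref{sec:pe} recalls partial entrenchment and discusses the sources of the argument. Section~\ref{sec:mi} proves the cancellation lemma and the soundness of $\mathbf P$. Section~\ref{sec:rep} proves the main theorem, from that lemma alone, and then recovers the bijective correspondence and the rational case of \cite{Geo99}.

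\section{Partial Entrenchment}
\label{sec:pe}

Let $\cl$ be a propositional language over an arbitrary set of atoms. We write $\vdash$, $\Cn$ and $\equiv$ for classical consequence, closure and equivalence. The first four rules of Table~\ref{table:P} say exactly that $\{\gb\mid\ga\ev\gb\}$ is a classical theory which contains $\ga$ and depends on $\ga$ only up to $\equiv$. We use them in this form without comment.

\begin{defn}[\cite{Geo99}]
A \emph{partial entrenchment} is a relation $\leq$ on $\cl$ such that
\begin{center}
\begin{tabular}{ll}
$\ga\leq\gb$ and $\gb\leq\gc$ imply $\ga\leq\gc$, & (Transitivity)\\
$\ga\vdash\gb$ implies $\ga\leq\gb$, & (Dominance)\\
$\gc\leq\ga$ and $\gc\leq\gb$ imply $\gc\leq\ga\land\gb$. & (Conjunction)
\end{tabular}
\end{center}
\end{defn}

By the first two properties, equivalent sentences can be exchanged on either side of $\leq$. One may read $\ga\leq\gb$ as saying that whoever accepts $\ga$ is committed to $\gb$. Accordingly, $\gre$ is called \emph{coherent} with $\ga$ if $\gre\not\leq\neg\ga$. In these terms, our lemma will say that $\gb$ is inferred from $\ga$ just when conjoining $\ga\to\gb$ never destroys coherence with $\ga$.

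Entrenchment with incomparable sentences, and the use of its filters, go back to Lindstr\"om and Rabinowicz (\cite{LR91}). Bochman (\cite{Boc02}) relates entrenchment to dependence between beliefs. Apart from \cite{Geo99}, the closest work is its companion \cite{Geo97}, whose Lemma~12 also reaches maxiconsistent inference by way of weak disjunctivity. That paper further represents inference by the ordering $\neg\gb\ev\neg\ga$. This is a different result, since that ordering need not be transitive.

There is a parallel correspondence for convex geometries, which Marti and Pinosio (\cite{MP20}) establish for an infinitary variant of $\mathbf P$, extending work of Koshevoy and of Johnson and Dean on choice functions. The semantics in Marti (\cite{Mar23}) likewise evaluates a conditional without maximal sets, by quantifying over convex sets and their enlargements.

Both of our tools are old. Lemma~\ref{lem:cancel} is the familiar argument that identifies the Frattini subgroup with the set of non-generators. In a commutative ring the same argument shows that $x$ lies in all maximal ideals iff $\langle x,y\rangle=\langle1\rangle$ always implies $\langle y\rangle=\langle1\rangle$ (see the discussion of the Jacobson radical in \cite{LQ15}). Conditionalization is the derived rule S of \cite{KLM90}. Our contribution is to observe that these two suffice for the representation. Both are proved below.

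\section{Maxiconsistent Inference as Cancellation}
\label{sec:mi}

Fix a partial entrenchment $\leq$. A \emph{filter} is a nonempty proper subset of $\cl$ that is closed upwards under $\leq$ and closed under conjunction. By Dominance, filters are classical theories. A filter consists of sentences coherent with $\ga$ exactly when it omits $\neg\ga$.

\begin{defn}[\cite{Geo99}]
Let $\cf(\ga)$ be the set of filters omitting $\neg\ga$, and $\cf_{\max}(\ga)$ the set of its maximal members under inclusion. Put
\[
E(\ga)=\bigcap\{\Cn(F\cup\{\ga\})\mid F\in\cf_{\max}(\ga)\},
\]
the intersection of the empty family being $\cl$. The \emph{maxiconsistent inference} of $\leq$ is given by $\ga\sev\gb$ iff $\gb\in E(\ga)$.
\end{defn}

By the deduction theorem, $\ga\sev\gb$ iff every $F\in\cf_{\max}(\ga)$ contains $\ga\to\gb$.

\begin{lem}[Cancellation]
\label{lem:cancel}
For any partial entrenchment, $\ga\sev\gb$ if and only if, for all $\gre\in\cl$,
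\[
\gre\land(\ga\to\gb)\leq\neg\ga \quad\text{implies}\quad \gre\leq\neg\ga .
\]
\end{lem}

\begin{proof}
Let $\ga\sev\gb$ and $\gre\not\leq\neg\ga$. Then $\{\gd\mid\gre\leq\gd\}$ belongs to $\cf(\ga)$. As $\cf(\ga)$ is closed under unions of nonempty chains, Zorn's lemma extends this filter to some $F\in\cf_{\max}(\ga)$. Now $F$ contains $\gre$ and $\ga\to\gb$ but not $\neg\ga$, so $\gre\land(\ga\to\gb)\not\leq\neg\ga$.

Conversely, assume the condition, take $F\in\cf_{\max}(\ga)$, and put
\[
G=\{\gd\mid \gre\land(\ga\to\gb)\leq\gd \text{ for some } \gre\in F\}.
\]
This set includes $F\cup\{\ga\to\gb\}$ and is closed upwards. It is closed under conjunction, for if $\gre,\gre'$ are witnesses for $\gd,\gd'$ then $\gre\land\gre'$ is a witness for $\gd\land\gd'$. By the condition it omits $\neg\ga$, since $F$ does. Maximality gives $G=F$, so $\ga\to\gb\in F$.
\end{proof}

Since $(\ga\to\neg\gb)\land(\ga\to\gb)\equiv\neg\ga$, the instance $\gre=\ga\to\neg\gb$ gives
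\begin{equation}
\label{eq:instance}
\ga\sev\gb \quad\text{implies}\quad \ga\to\neg\gb\leq\neg\ga .
\end{equation}
This is the easy half of \cite[Corollary~10]{Geo99}. Its converse can fail, so the quantifier in the lemma cannot be replaced by this one instance.

\begin{exmp}
Let $p,q$ be distinct atoms, and let $\ga\leq\gb$ mean that each of $p$, $\neg p$ that entails $\ga$ also entails $\gb$. This is a partial entrenchment in which $\top\to\neg q\leq\bot$. Yet $\top\sev q$ fails, because $p\land q\leq\bot$ while $p\not\leq\bot$.
\end{exmp}

The next result is not needed for the main theorem. We include it to complete the characterization, with a condensed form of the original argument.

\begin{thm}[{\cite[Theorem~4]{Geo99}}]
\label{thm:sound}
The maxiconsistent inference of a partial entrenchment is preferential.
\end{thm}

\begin{proof}
$E(\ga)$ is a theory that contains $\ga$ and depends on $\ga$ only up to $\equiv$. This gives the first four rules.

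Let $\ga\sev\gb$. By (\ref{eq:instance}) and Dominance, $\neg(\ga\land\gb)\leq\neg\ga\leq\neg(\ga\land\gb)$, so $\cf(\ga)=\cf(\ga\land\gb)$. Each maximal member $F$ of this set contains $\ga\to\gb$, so $\Cn(F\cup\{\ga\})=\Cn(F\cup\{\ga\land\gb\})$. Hence $E(\ga)=E(\ga\land\gb)$, which gives Cut and Cautious Monotonicity.

For Or, let $\ga\sev\gc$, $\gb\sev\gc$ and $F\in\cf_{\max}(\ga\lor\gb)$. Since $\cf(\ga)\subseteq\cf(\ga\lor\gb)$, either $\neg\ga\in F$ or $F\in\cf_{\max}(\ga)$. In both cases $\ga\to\gc\in F$. Likewise $\gb\to\gc\in F$, and so $(\ga\lor\gb)\to\gc\in F$.
\end{proof}

\section{Representing Preferential Inference by Partial Entrenchment}
\label{sec:rep}

Following \cite{Geo99}, a partial entrenchment is \emph{weakly disjunctive} if it satisfies the rule of Weak Disjunction:
\[
\ga\to\gb\leq\neg\ga \ \text{ and }\ \ga\to\gc\leq\neg\ga
\quad\text{imply}\quad \ga\to(\gb\lor\gc)\leq\neg\ga .
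\]

\begin{defn}[\cite{Geo99}]
For a relation $\ev$ on $\cl$, let $P(\ev)$ be the relation $\leq$ given by
\begin{equation}
\ga\leq\gb \quad\text{iff}\quad \neg\ga\lor\neg\gb\ev\neg\ga . \tag{$P$}
\end{equation}
\end{defn}

We come to the main theorem. The immediate checks of Dominance, Conjunction and Weak Disjunction are the same as in \cite{Geo99}.

\begin{thm}[{\cite[Theorem~13]{Geo99}}]
\label{thm:main}
Let $\ev$ be preferential and let $\leq$ be $P(\ev)$. Then $\leq$ is a weakly disjunctive partial entrenchment, and $\sev$ coincides with $\ev$.
\end{thm}

\begin{proof}
We use one derived rule, conditionalization:
\begin{equation}
\ga\ev\gb \ \text{ and }\ \ga\vdash\gd \quad\text{imply}\quad \gd\ev\ga\to\gb . \tag{$S$}
\end{equation}
To obtain it, apply Or to $\ga\ev\ga\to\gb$ and $\gd\land\neg\ga\ev\ga\to\gb$.

\emph{The ordering.} Under ($P$), Dominance is an instance of Supraclassicality, and Conjunction is Or applied to $\neg\gc\lor\neg\ga\ev\neg\gc$ and $\neg\gc\lor\neg\gb\ev\neg\gc$. Also, ($P$) turns $\ga\to\gb\leq\neg\ga$ into $\ga\ev\ga\land\neg\gb$, so
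\begin{equation}
\label{eq:read}
\ga\to\gb\leq\neg\ga \quad\text{iff}\quad \ga\ev\neg\gb ,
\end{equation}
and Weak Disjunction is And. For Transitivity, let $\ga\leq\gb\leq\gc$ and put $\gd=\neg\ga\lor\neg\gb\lor\neg\gc$. As $(\neg\ga\lor\neg\gb)\to\neg\ga$ is equivalent to $\ga\to\gb$, rule ($S$) gives $\gd\ev\ga\to\gb$, and likewise $\gd\ev\gb\to\gc$. Together with $\gd$, these two implications entail $\neg\ga$. Thus $\gd\ev\neg\ga$ and $\gd\ev\neg\ga\lor\neg\gc$. Cautious Monotonicity yields $\neg\ga\lor\neg\gc\ev\neg\ga$, that is, $\ga\leq\gc$.

\emph{The inference.} If $\ga\sev\gb$, then $\ga\ev\gb$ by (\ref{eq:instance}) and (\ref{eq:read}). Conversely, let $\ga\ev\gb$ and suppose $\gre\land(\ga\to\gb)\leq\neg\ga$. The antecedent that ($P$) assigns to this inequality is equivalent to $\neg\gre\lor(\ga\land\neg\gb)\lor\ga$, hence to $\neg\gre\lor\ga$. So ($P$) and ($S$) give, respectively,
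\[
\neg\gre\lor\ga\ev\neg(\gre\land(\ga\to\gb))
\qquad\text{and}\qquad
\neg\gre\lor\ga\ev\ga\to\gb .
\]
Therefore $\neg\gre\lor\ga\ev\neg\gre$, that is, $\gre\leq\neg\ga$. By Lemma~\ref{lem:cancel}, $\ga\sev\gb$.
\end{proof}

The table of rules in \cite{Geo99} also lists Weak Transitivity, which says that $P(\ev)$ is transitive. We have just derived it from the other rules, so including it changes neither theorem.

Weak Disjunction is needed as a hypothesis only for uniqueness. Its use in the next proof adapts the computation in \cite[Proposition~9]{Geo99}.

\begin{cor}
\label{cor:bij}
$P$ is a bijection from preferential relations onto weakly disjunctive partial entrenchments. Its inverse sends $\leq$ to $\sev$.
\end{cor}

\begin{proof}
By Theorems~\ref{thm:sound} and~\ref{thm:main}, it remains to show that a weakly disjunctive $\leq$ equals $P(\sev)$. By Lemma~\ref{lem:cancel}, $\neg\ga\lor\neg\gb\sev\neg\ga$ holds iff, for all $\gre$,
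\begin{equation}
\label{eq:unique}
\gre\land(\ga\to\gb)\leq\ga\land\gb \quad\text{implies}\quad \gre\leq\ga\land\gb .
\end{equation}
If this holds, then $\gre=\ga$ gives $\ga\leq\ga\land\gb\leq\gb$. Conversely, assume $\ga\leq\gb$ and the premise of (\ref{eq:unique}). Put
\[
\sigma=\gre\land\ga\land\gb,\qquad \phi=\gre\land\ga,\qquad \psi=\gre\land(\ga\to\gb).
\]
Then $\phi\leq\sigma$ and $\psi\leq\sigma$ by Conjunction. Since $\sigma$ entails $\phi$ and $\psi$, these are equivalent to $\neg\sigma\to\phi$ and $\neg\sigma\to\psi$. Weak Disjunction therefore gives $\phi\lor\psi\leq\sigma$. As $\phi\lor\psi\equiv\gre$, we get $\gre\leq\sigma\leq\ga\land\gb$.
\end{proof}

Finally, a preferential relation is \emph{rational} (\cite{LM92}) if it satisfies Rational Monotonicity: $\ga\notev\neg\gb$ and $\ga\ev\gc$ imply $\ga\land\gb\ev\gc$. The matching condition on orderings in \cite{Geo99} is Splitting:
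\[
\ga\lor\neg\gb\not\leq\ga \ \text{ and }\ \ga\lor\gc\leq\ga
\quad\text{imply}\quad \ga\lor\gb\lor\gc\leq\ga\lor\gb .
\]

\begin{cor}[{cf.\ \cite[Corollary~14]{Geo99}}]
Under the bijection of Corollary~\ref{cor:bij}, rational relations correspond exactly to the weakly disjunctive partial entrenchments that satisfy Splitting.
\end{cor}

\begin{proof}
By (\ref{eq:read}), $\phi\lor\psi\leq\phi$ iff $\neg\phi\ev\neg\psi$. So Splitting says that $\neg\ga\notev\gb$ and $\neg\ga\ev\neg\gc$ imply $\neg\ga\land\neg\gb\ev\neg\gc$. This is Rational Monotonicity with each letter negated.
\end{proof}

\end{document}
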